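# Large Dimensional Limits of Multi Task Learning: A Sharp Threshold for the Optimality of Simple Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiomoko, Couillet and Tiomoko Ali improved multi task learning (MTL) by means of random matrix theory, and asked how such simple schemes compare with the information-theoretic limit. This article answers the question for Gaussian mixtures with unknown, task-dependent covariances $\Sigma_i$, which may be arbitrary on a shared subspace of dimension $o(p)$. The number of tasks is fixed, and Task $i$ has about $c_ip$ labelled samples in dimension $p$.

The answer is governed by $s=\|\sum_i c_i(\Sigma_i-I)^2\|$. When $s<1$, and for every $s$ when the subspace has bounded dimension, we determine the smallest error of any classifier through one matrix fixed-point equation. An explicit linear classifier, which needs no knowledge of the model, attains it.

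The threshold is sharp. For every $s>1$ there are problems on which exhaustive search classifies almost perfectly, while the linear classifier is at chance level and every polynomial of degree $p^\delta$ in the training data is almost uncorrelated with the test label.

## 1 Introduction

Multi task learning uses the data of related tasks to improve a target task. Tiomoko et al. (2020) computed the large dimensional error of a least-squares support vector machine for this purpose (MTL-LSSVM), and removed negative transfer by optimizing its labels. They closed by calling for information-theoretic bounds against which such schemes could be judged. By analogy with semi-supervised learning (Lelarge and Miolane, 2019), they suggested that elementary methods may suffice in large dimensions.

For isotropic data this has been borne out. Nguyen and Couillet (2023) derived the Bayes risk by the cavity method, and found that the optimized labels of Tiomoko et al. (2021) attain it. Transfer between anisotropic tasks has since been studied by Zhang et al. (2025) and, for task-dependent spiked covariances, by Zhang et al. (2026). These works optimize weights within a prescribed family of classifiers.

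On the information-theoretic side, the mutual information of factor models of fixed rank is known (Miolane, 2017; Reeves, 2020). So are sharp spectral thresholds for several multi-view models (Yang et al., 2026; Du et al., 2026). Agterberg (2026) found a computational gap in common subspace estimation, in a regime where the number of observed matrices tends to infinity.

Here the number of tasks is fixed, the rank may grow, and the covariances need not commute. The results are as follows.

1. A linear classifier built from polynomials of the sample covariances has an explicit error, given by iterating a matrix map $\mathcal F$ from $0$. Additional tasks never increase this error (Theorem 1).
2. Iterating the same map from $\infty$ bounds the error of every classifier from below (Theorem 2).
3. The two bounds meet when $s<1$ or when the rank is bounded. This gives the exact information-theoretic limit (Theorem 3).
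4. For every $s>1$, fully supervised MTL can have a maximal gap between exhaustive search and polynomials of degree $p^\delta$ (Theorem 4).

Section 2 sets up the problem, Section 3 describes the results for two classes, and Section 4 states them in general. All proofs are in the appendix.

**Notation.** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator (or Euclidean) and Frobenius norms, $\preceq$ is the semidefinite order, and $\mathcal Q$ is the standard Gaussian tail function. A *word* $w=i_1\cdots i_\ell$ is a sequence of task indices, of length $|w|=\ell$. We write $R_w=R_{i_1}\cdots R_{i_\ell}$ and $c_w=c_{i_1}\cdots c_{i_\ell}$, with $R_\emptyset=I$ and $c_\emptyset=1$.

## 2 The Multi Task Learning Framework

### 2.1 Statistical model

Task $i\in\{1,\dots,k\}$ provides $n_i$ independent labelled samples. A sample belongs to class $j\in\{1,\dots,m\}$ with probability $\pi_{ij}>0$, and then has law $\mathcal N(\mu_{ij},\Sigma_i)$ on $\mathbb R^p$. The tasks are independent. The goal is to classify a new sample $\mathbf x$ from a target Task $t$. Put
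$$R_i=\Sigma_i-I,\qquad M_i=[\sqrt{\pi_{i1}}\,\mu_{i1},\dots,\sqrt{\pi_{im}}\,\mu_{im}].$$

**Assumption 1 (Shared subspace).** A subspace $V$ of dimension $o(p)$ contains all the $\mu_{ij}$ and the ranges of all the $R_i$. The norms $\|\mu_{ij}\|$, $\|\Sigma_i\|$ and $\|\Sigma_i^{-1}\|$ are bounded.

**Assumption 2 (Growth rate).** As $p\to\infty$, the quantities $k,m,\pi_{ij}$ are fixed and $n_i/p\to c_i\in(0,\infty)$.

The subspace is unknown. The eigenvalues of the $R_i$ may have either sign and need not produce sample outliers.

### 2.2 The information-theoretic limit

Rotate all the data by one Haar orthogonal matrix $O$. Let $\epsilon_t^\star$ be the smallest error probability of a classifier that knows every $\mu_{ij}$ and $\Sigma_i$, but not $O$. No computational restriction is imposed.

Equivalently, $\epsilon_t^\star$ is the minimax error over the rotations of the given problem. A method that does not depend on the choice of orthonormal basis has error at least $\epsilon_t^\star$ on the given problem itself. This covers MTL-LSSVM with any labels and hyperparameters.

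## 3 Highlights of the main results

Suppose that each task has two balanced classes with means $\pm\mu_i$. Under the conditions of Theorem 3, the optimal error is asymptotically
$$\mathcal Q\Big(\sqrt{\mu_t^{\mathsf T}(\Sigma_t+\Gamma^{-1})^{-1}\mu_t}\Big),\qquad 
\Gamma=\sum_i c_i\Big[\mu_i\mu_i^{\mathsf T}+R_i(\Sigma_i+\Gamma^{-1})^{-1}R_i\Big].$$
Thus learning costs exactly as much as observing the test point through an extra Gaussian noise of precision $\Gamma$. When all $R_i=0$, this is the supervised formula of Nguyen and Couillet (2023).

The second term of $\Gamma$ describes transfer through covariances. Take an isotropic target with mean $\varrho u$, where $\|u\|=1$, and one source with zero means, sample ratio $c$ and covariance $I+\theta uu^{\mathsf T}$. Then $\Gamma=\gamma uu^{\mathsf T}$, where
$$\gamma=c_t\varrho^2+\frac{c\theta^2\gamma}{1+(1+\theta)\gamma}.$$
The source helps although its labels are pure noise. As $c_t\to0$, we get $\gamma\to(c\theta^2-1)_+/(1+\theta)$, which recovers the eigenvector overlap $\gamma/(1+\gamma)$ of Paul (2007).

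The following picture explains the threshold. Let the $R_i$ be signed matchings whose union is a locally tree-like graph of degree $k$. A weak hint about *every* direction of $V$ is multiplied by $s$ at each iteration. The class means give a hint about only a few directions. That hint disperses along the tree, and what returns after $\ell$ iterations is at most of order $(2s/\sqrt k)^\ell$. When $1<s\ll\sqrt k$, only the first kind of hint is useful, and exhaustive search can guess one. This is analogous to global survival without local survival on trees (Pemantle, 1992).

## 4 The General Framework

### 4.1 Main objects

For $\Gamma\succeq0$, define
$$\Omega_i(\Gamma)=\Gamma(I+\Sigma_i\Gamma)^{-1}=\Sigma_i^{-1}-\Sigma_i^{-1}(\Gamma+\Sigma_i^{-1})^{-1}\Sigma_i^{-1},\tag{1}$$
$$\mathcal F(\Gamma)=\sum_i c_i\big[M_iM_i^{\mathsf T}+R_i\Omega_i(\Gamma)R_i\big].\tag{2}$$
For invertible $\Gamma$, we have $\Omega_i(\Gamma)=(\Sigma_i+\Gamma^{-1})^{-1}$. We set $\Omega_i(\infty)=\Sigma_i^{-1}$. By (1), $\mathcal F$ is increasing and concave for $\preceq$, even on the larger domain where $\Gamma\succ-\Sigma_i^{-1}$ for all $i$. The iterates
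$$\Gamma_\ell^-=\mathcal F^\ell(0),\qquad\Gamma_\ell^+=\mathcal F^\ell(\infty)$$
therefore increase and decrease with $\ell$, respectively.

Let $\mathcal E_t(\Gamma)$ be the Bayes error of the mixture $\sum_j\pi_{tj}\,\mathcal N(\Omega_t(\Gamma)^{1/2}\mu_{tj},I)$. It is a continuous, nonincreasing function of the $m\times m$ matrix $M_t^{\mathsf T}\Omega_t(\Gamma)M_t$.

### 4.2 The classifier and its performance

Let $\hat M_i$ be the empirical version of $M_i$, and $S_i$ the within-class sample covariance of Task $i$. Define polynomials $P_w=P_w(S)$ by $P_\emptyset=I$, $P_i=S_i-I$ and
$$P_{ijw}=(S_i-I)P_{jw}-\mathbf 1_{i=j}\,c_i^{-1}(P_{jw}+P_w).\tag{3}$$
Concatenating columns, put $K_1=[\sqrt{c_i}\hat M_i]_i$, $B_1=[\sqrt{c_i}M_i]_i$ and
$$K_\ell=[\sqrt{c_w}\,P_wK_1]_{|w|<\ell},\qquad B_\ell=[\sqrt{c_w}\,R_wB_1]_{|w|<\ell}.$$
Grouping words by their first letter, define
$$C_1=I,\qquad C_{\ell+1}=I\oplus\bigoplus_i\,(C_\ell+B_\ell^{\mathsf T}\Sigma_iB_\ell).$$

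**Algorithm 1 (depth $\ell$).**

1. Estimate each small matrix $B_1^{\mathsf T}R_wB_1$, $|w|<2\ell$, by $K_1^{\mathsf T}P_wK_1-\mathbf 1_{w=\emptyset}I$.
2. Deduce estimates of $B_\ell^{\mathsf T}\mu_{tj}$ and $C_\ell+B_\ell^{\mathsf T}\Sigma_tB_\ell$, which are affine functions of those matrices.
3. Classify $K_\ell^{\mathsf T}\mathbf x$ by linear discriminant analysis with these class means and this covariance.

For fixed $k,m,\ell$, the cost is linear in the size of the data. At depth $1$ the algorithm optimally recombines class means, as label optimization does. Greater depths assign a weight to every word.

**Theorem 1 (Performance).** *Under Assumptions 1–2, for every fixed $\ell$, the error of Algorithm 1 is $\mathcal E_t(\Gamma_\ell^-)+o(1)$.*

**Remark 1 (No negative transfer).** Adding a task or increasing some $c_i$ increases $\mathcal F$, and hence $\Gamma_\ell^-$. The asymptotic error therefore cannot increase, at any depth.

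### 4.3 Optimality

**Theorem 2 (Lower bound).** *Under Assumptions 1–2, for every fixed $\ell$,*
$$\epsilon_t^\star\ge\mathcal E_t(\Gamma_\ell^+)-o(1).$$

**Theorem 3 (Exact limit).** *In addition to Assumptions 1–2, suppose that either*

*(i) $\limsup_p\|\sum_ic_iR_i^2\|<1$, or*

*(ii) the vectors $R_w\mu_{ij}$ span a space of bounded dimension, as happens when $\dim V$ is bounded.*

*Then*
$$\lim_{\ell\to\infty}\limsup_{p\to\infty}\big|\epsilon_t^\star-\mathcal E_t(\Gamma_\ell^-)\big|=0.$$
*In particular, at a large enough constant depth, Algorithm 1 is within any prescribed distance of the information-theoretic limit.*

The two iterations play the role of free and wired boundary conditions in block models (Kanade et al., 2016). The lower bound uses an area argument in the spirit of Deshpande and Montanari (2014). We run it along the sample size, so that it controls the test error directly.

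### 4.4 Beyond the threshold

**Theorem 4 (Computational gap).** *For every $s>1$ there are $k$ and $\delta>0$ with the following property. For every $\varepsilon>0$ there is a random problem, with $k$ sources, one target and two balanced classes per task, that satisfies Assumptions 1–2 and $\|\sum_ic_iR_i^2\|\to s$. Its law is rotation invariant, and:*

*(a) an exhaustive-search classifier, which is given none of the means or covariances, has error at most $\varepsilon+o(1)$;*

*(b) Algorithm 1 has error at least $\frac12-\varepsilon-o(1)$ at every fixed depth;*

*(c) if $y\in\{\pm1\}$ is the test label, then*
$$|\mathbb E[yg]|\le(\varepsilon+o(1))\,(\mathbb Eg^2)^{1/2}$$
*uniformly over polynomials $g$ of degree at most $p^\delta$ in the training vectors. The coefficients of $g$ may be arbitrary functions of the training labels and of the test point.*

**Remark 2 (Meaning of the degree bound).** Part (c) is unconditional. Polynomials of logarithmic degree are the usual proxy for spectral and message passing algorithms (Schramm and Wein, 2022). Such a bound is evidence, not proof, of hardness for all polynomial-time algorithms; see Jia and Vijayaraghavan (2026).

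## 5 Concluding remarks

Below the threshold $s=1$, or at bounded rank, a simple learner designed by random matrix theory is optimal among all classifiers. Above the threshold this can fail completely, even for fully labelled, well-conditioned Gaussian data.

Several cases are not settled here. For a general problem with $s\ge1$ and growing rank, Theorems 1 and 2 only bracket $\epsilon_t^\star$. The number of tasks in Theorem 4 is large and has not been optimized. Perturbations of rank proportional to $p$, class-dependent covariances and non-Gaussian data are not covered.

## Appendix

### A.1 Polynomials of the sample covariances

We have $S_i=\Sigma_i^{1/2}W_i\Sigma_i^{1/2}$, where the $W_i$ are independent white sample covariance matrices with $n_i-O(1)$ degrees of freedom, independent of the $\hat M_i$. Let $\Pi$ be the projector onto $V$. Write $\simeq$ when a difference tends to $0$ in norm, in probability.

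**Lemma 1.** *Let $\Delta_w=\sum_{w=uiv}P_{ui}(W)\Sigma_i^{1/2}R_v$, where the sum is over the ways to single out one letter of $w$. For fixed words, uniformly over bounded vectors $\xi,\xi'$ independent of the $W_i$,*
$$P_w\xi\simeq R_w\xi+\Delta_w\xi,\qquad\Pi\Delta_w\xi\simeq0,\qquad\xi'^{\mathsf T}\Delta_w\xi\simeq0,\tag{4}$$
$$(\Delta_{iw}\xi)^{\mathsf T}(\Delta_{i'w'}\xi')\simeq\mathbf 1_{i=i'}\,c_i^{-1}(P_w\xi)^{\mathsf T}\Sigma_i(P_{w'}\xi').\tag{5}$$

*Proof.* On a run of equal letters, (3) is the recurrence of the monic orthogonal polynomials of the Marčenko–Pastur law. The polynomial of degree $a$ has squared norm $c_i^{-a}$. A general $P_w$ is the product of these polynomials over the runs of $w$. The $W_i$ are asymptotically free (Mingo and Speicher, 2017), so
$$p^{-1}\operatorname{tr}P_w(W)^{\mathsf T}P_{w'}(W)\simeq\mathbf 1_{w=w'}/c_w.$$
They are also jointly orthogonally invariant, and bounded in norm with high probability. Hence
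$$(P_w(W)\xi)^{\mathsf T}P_{w'}(W)\xi'\simeq\mathbf 1_{w=w'}\,\xi^{\mathsf T}\xi'/c_w.\tag{6}$$
For $w\ne\emptyset$, the component of $P_w(W)\xi$ along $\xi$ vanishes, and the rest is isotropic in $\xi^\perp$. Since $\dim V=o(p)$, the last two claims of (4) follow. In particular, $\Sigma_i^{1/2}\Delta_w\xi\simeq\Delta_w\xi$.

We prove the first claim by induction on $|w|$. It is immediate for $|w|\le1$. For $w=jw'$, the induction hypothesis and (3), applied to $W$, give
$$W_i\Sigma_i^{1/2}P_w\xi\simeq\Big[\Sigma_i^{1/2}R_w+\Delta_w+\Delta_{iw}+\mathbf 1_{i=j}c_i^{-1}\big(\Delta_w+\Delta_{w'}+\Sigma_i^{1/2}R_{w'}\big)\Big]\xi.$$
Multiplying by $\Sigma_i^{1/2}$ and using $\Sigma_iR_v=R_v+R_{iv}$, we obtain
$$S_iP_w\xi\simeq\big[P_w+R_{iw}+\Delta_{iw}+\mathbf 1_{i=j}c_i^{-1}(P_w+P_{w'})\big]\xi.$$
By (3), this is the claim for $iw$.

Finally, by (6), the left side of (5) is asymptotic to
$$\mathbf 1_{i=i'}c_i^{-1}\big[(R_w\xi)^{\mathsf T}\Sigma_iR_{w'}\xi'+(\Delta_w\xi)^{\mathsf T}\Delta_{w'}\xi'\big].$$
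By (4), so is the right side. ∎

### A.2 Proof of Theorem 1

The Gaussian noise in the sample means satisfies $\Pi K_1\simeq B_1$ and $K_1^{\mathsf T}(I-\Pi)K_1\simeq I$. Lemma 1 then gives, by induction,
$$\Pi K_\ell\simeq B_\ell,\qquad K_\ell^{\mathsf T}(I-\Pi)K_\ell\simeq C_\ell\succeq I.\tag{7}$$
It also shows that the estimates in Step 1 are consistent.

For $\Gamma=BC^{-1}B^{\mathsf T}$, the push-through identity reads
$$B(C+B^{\mathsf T}\Sigma_iB)^{-1}B^{\mathsf T}=\Omega_i(\Gamma).\tag{8}$$
Since $B_{\ell+1}=[B_1,(\sqrt{c_i}R_iB_\ell)_i]$, induction yields $B_\ell C_\ell^{-1}B_\ell^{\mathsf T}=\Gamma_\ell^-$.

Given the training data and the class $j$, the vector $K_\ell^{\mathsf T}\mathbf x$ is Gaussian. By (7), its mean is $B_\ell^{\mathsf T}\mu_{tj}+o(1)$ and its covariance is $C_\ell+B_\ell^{\mathsf T}\Sigma_tB_\ell+o(1)$. The true and estimated class laws are thus close in total variation. By (8), their Bayes error is $\mathcal E_t(\Gamma_\ell^-)+o(1)$. ∎

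### A.3 The limit at fixed rank

The following argument for concave maps goes back to Du (1990).

**Lemma 2.** *Let $\mathcal F$ be increasing and concave on the matrix interval $[u,v]$. Suppose that $\mathcal F(v)\preceq v$ and $\mathcal F(u)\succeq(1-a)u+av$ for some $a\in(0,1)$. Then*
$$0\preceq\mathcal F^\ell(v)-\mathcal F^\ell(u)\preceq(1-a)^\ell(v-u).$$

*Proof.* Suppose that $\mathcal F^\ell(u)\succeq(1-b)\mathcal F^\ell(v)+bu$, which holds with $b=1$ for $\ell=0$. Then
$$\mathcal F^{\ell+1}(u)\succeq(1-b)\mathcal F^{\ell+1}(v)+b\big[(1-a)u+av\big].$$
As $v\succeq\mathcal F^{\ell+1}(v)$, the supposition holds at $\ell+1$ with $b(1-a)$ in place of $b$. ∎

We need a model with observed covariates. Let $r$ be fixed and let $U\in\mathbb R^{p\times r}$ be a Haar orthonormal frame. A sample of Task $i$ is a pair $(y,x)$, where $y$ has a fixed law with $\mathbb Eyy^{\mathsf T}=I$, and
$$x\mid y,U\sim\mathcal N(UM_iy,\ I+UR_iU^{\mathsf T}).$$
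The small matrices $M_i,R_i$ converge, and in the limit $I+R_i\succ0$. Define $\mathcal F$ on $\mathbb R^r$ by (2), using the limits.

For the target, $y=(e_j/\sqrt{\pi_{tj}},g)$, where $j$ is the class and $g$ is an independent standard Gaussian vector, also observed at test time. The function $\mathcal E_t$ is formed from the first $m$ columns of $M_t$.

**Proposition 1.** *If $\mathcal F(0)\succ0$, then $\mathcal F$ has a unique fixed point $\Gamma\succeq0$, and every classifier has error at least $\mathcal E_t(\Gamma)-o(1)$.*

*Proof.* **Step 1: an identity.** Apply Lemma 2 with $u=0$ and $v$ any large multiple of $I$. For each $\tau>0$, the map $\tau\mathcal F$ has a unique fixed point $\Gamma(\tau)$, which is the limit of its iterates from $0$.

The derivative of $\tau\mathcal F$ at that point is a positive map. By concavity, it sends $\Gamma(\tau)$ below $\Gamma(\tau)-\tau\mathcal F(0)$. Its spectral radius is therefore less than $1$, and $\Gamma(\tau)$ is smooth. Also, $\tau\mathcal F(0)\preceq\Gamma(\tau)\preceq\tau\mathcal F(\infty)$.

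Write $Q=\Gamma(I+\Gamma)^{-1}$, and set $\kappa=\sum_ic_i\kappa_i$ with
$$2\kappa_i(Q)=\operatorname{tr}\big[(I-Q)(M_iM_i^{\mathsf T}+R_i)\big]-\log\det(I+R_i)+\log\det(I+QR_i).$$
Since $(I+QR_i)^{-1}Q=\Omega_i(\Gamma)$, we have $\nabla\kappa(Q)=-\mathcal F(\Gamma)/2$. Differentiation in $T$ therefore verifies that
$$\int_0^T\kappa(Q(\tau))\,d\tau=T\kappa(Q(T))-\tfrac12\operatorname{tr}Q(T)-\tfrac12\log\det(I-Q(T)).$$
Now $\kappa(I)=0$ and $I-Q(T)=O(1/T)$. A Taylor expansion at $Q=Q(T)$ gives
$$T\kappa(Q)=\tfrac12\operatorname{tr}[(I-Q)\Gamma(T)]+O(1/T)=\tfrac12\operatorname{tr}Q+O(1/T).$$
Consequently,
$$\int_0^T\kappa(Q(\tau))\,d\tau=-\tfrac12\log\det(I-Q(T))+O(1/T).\tag{9}$$

**Step 2: a predictor.** Let the $a$-th sample of Task $i$ arrive at time $a/n_i$, and continue sampling up to an integer time $T$. Fix a depth $\ell$ and a mesh $h$, with $1/h$ an integer.

At each positive grid time $\tau$, form $K_\ell$ from the available samples, with ratios $\tau c_i$. Here $\hat M_i$ and $S_i$ are the least-squares coefficients and residual covariance of $x$ on $y$. They are independent, and the proof of (7) applies unchanged. Put $\bar K=K_\ell(K_\ell^{\mathsf T}K_\ell)^{-1/2}$. Then $U^{\mathsf T}\bar K$ converges in probability to a deterministic matrix $A$. By (8), $AA^{\mathsf T}=Q_\ell(\tau)$, the value of $Q$ at $\Gamma=(\tau\mathcal F)^\ell(0)$.

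Predict each sample arriving in $(\tau,\tau+h]$ by the law under which
$$\bar K^{\mathsf T}x\sim\mathcal N(A^{\mathsf T}M_iy,\ I+A^{\mathsf T}R_iA)$$
and the remaining coordinates are independent standard Gaussians. On $(0,h]$, use $\mathcal N(0,I)$.

Averaged over $y$, the Kullback–Leibler divergence from the true law to this prediction is a polynomial in the bounded matrix $U^{\mathsf T}\bar K$. By the Gaussian divergence formula, its expectation tends to $\kappa_i(Q_\ell(\tau))$. So $p^{-1}\sum\mathbb E\,\mathrm{KL}(\text{true}\,\|\,\text{prediction})$, summed over all samples, tends to the integral (9) as $p\to\infty$, then $\ell\to\infty$, then $h\to0$.

**Step 3: the predictor is nearly Bayes.** Write "Bayes" for the conditional law of $x$ given $y$ and the earlier samples. The chain rule for mutual information gives
$$\sum\mathbb E\,\mathrm{KL}(\text{true}\,\|\,\text{prediction})=I(U;\text{data})+\sum\mathbb E\,\mathrm{KL}(\text{Bayes}\,\|\,\text{prediction}).\tag{10}$$
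Take $\bar K$ at time $T$, with $q$ columns, and put $A'=U^{\mathsf T}\bar K$. If $U$ were independent of the data, $A'$ would have density $p^{O(1)}\det(I-A'A'^{\mathsf T})^{(p-r-q-1)/2}$ on the unit operator ball (Eaton, 1989). Under the true law, $A'A'^{\mathsf T}\to Q_\ell(T)$. Data processing, applied to the event that $A'A'^{\mathsf T}$ is near $Q_\ell(T)$, yields
$$\liminf_p\ p^{-1}I(U;\text{data})\ge-\tfrac12\log\det(I-Q_\ell(T)).$$
By (9), the last sum in (10), divided by $p$, can therefore be made asymptotically as small as desired by choosing $T$, $h$ and $\ell$.

**Step 4: the test error.** Fix $\eta>0$. About $\eta c_tp$ target samples arrive in $(1,1+\eta]$, so one of them has arbitrarily small expected divergence. By Pinsker's inequality, its joint law with the past is arbitrarily close in total variation to the predicted one.

Under the predicted law, (8) shows that the Bayes error for its class is $\mathcal E_t((\tau\mathcal F)^\ell(0))$, for some $\tau\in[1,1+\eta]$. A classifier that only uses the samples up to time $1$ does no better. Let $\ell\to\infty$ and then $\eta\to0$. ∎

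### A.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $V_0\subset V$ be a subspace of bounded dimension containing the means, to be chosen below. A bar denotes compression to $V_0$. Reveal to the classifier the restriction of $O$ to $V_1=V\ominus V_0$. This can only lower the optimal error.

The $V_1$-coordinates of every sample are now observed, and they are independent of its class. Given them, the $V_0$-coordinates have covariance $\tilde\Sigma_i=(\overline{\Sigma_i^{-1}})^{-1}$. Their mean is shifted by an observed vector of law $\mathcal N(0,\bar\Sigma_i-\tilde\Sigma_i)$. Beyond this shift, the $V_1$-coordinates carry no information. The restriction of $O$ to $V_0$ is a Haar frame in dimension $p-o(p)$. We are thus in the model of Section A.3, with covariances $\tilde\Sigma_i$ and
$$\tilde M_i=[M_i,\ (\bar\Sigma_i-\tilde\Sigma_i)^{1/2}].$$

Call its map $\tilde{\mathcal F}$ and its error function $\tilde{\mathcal E}_t$. Pass to a subsequence along which the small matrices converge. Give the classifier one more task, with $c=1$, $R=0$ and $M=\sqrt\eta\,I$. Proposition 1 now applies, and the fixed point lies below $(\tilde{\mathcal F}+\eta I)^\ell(\infty)$. Letting $\eta\to0$, we obtain
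$$\epsilon_t^\star\ge\tilde{\mathcal E}_t(\tilde{\mathcal F}^\ell(\infty))-o(1).\tag{11}$$

It remains to choose $V_0$. By (1),
$$\mathcal F(\Gamma)=\mathcal F(\infty)-\sum_ic_i(I-\Sigma_i^{-1})(\Gamma+\Sigma_i^{-1})^{-1}(I-\Sigma_i^{-1}),$$
$$\mathcal F(\infty)=\sum_ic_i\big[M_iM_i^{\mathsf T}+\Sigma_i-2I+\Sigma_i^{-1}\big].$$
The second formula shows that $\tilde{\mathcal F}(\infty)=\overline{\mathcal F(\infty)}$. Hence $\Omega_t(\Gamma_\ell^+)$ is a finite expression in $\mathcal F(\infty)$ and the $\Sigma_i^{-1}$, and its reduced counterpart is the same expression in their compressions. The expression uses only linear combinations, products and inverses of positive definite matrices.

For every such expression $e$ and every $z\in V$, there is a finite subset of $V$, of size depending only on $e$, with the following property: whenever $V_0$ contains it, the compressed expression maps $z$ to $ez$. We prove this by induction on $e$.

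- For a single matrix, take $\{z,ez\}$.
- For a linear combination, take the union of the sets of its terms.
- For $e_1e_2$, take the sets for $(e_2,z)$ and $(e_1,e_2z)$.
- For $e^{-1}$, take the set for $(e,e^{-1}z)$.

Apply this to the target means, and let $V_0$ be spanned by the resulting sets and all the means. The two Gram matrices then coincide exactly, so the right side of (11) is $\mathcal E_t(\Gamma_\ell^+)-o(1)$. ∎

**Proof of Theorem 3.** Algorithm 1 is rotation invariant. By Theorems 1 and 2, it suffices to show that $\limsup_p[\mathcal E_t(\Gamma_\ell^-)-\mathcal E_t(\Gamma_\ell^+)]$ tends to $0$.

Under (i), use $\Omega_i(-\eta I)=-\eta(I-\eta\Sigma_i)^{-1}$. For a small fixed $\eta>0$ and large $p$, we get $\mathcal F(-\eta I)\succeq-\eta s'I$ with a constant $s'<1$. Lemma 2 applies with $u=-\eta I$, with $v\succeq\mathcal F(\infty)$ a constant multiple of $I$, and with $a$ independent of $p$. Thus $\|\Gamma_\ell^+-\Gamma_\ell^-\|$ decays geometrically, uniformly in $p$.

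Under (ii), the span of the $R_w\mu_{ij}$ reduces all the iterates, and only this block affects $\mathcal E_t$. The gap is nonincreasing in $\ell$. By a diagonal subsequence argument, it therefore suffices to treat fixed matrices of fixed size. Restrict these again to the span of their vectors $R_w\mu_{ij}$.

The range of $\Gamma_\ell^-$ is that of $B_\ell$, so $\Gamma_\ell^-\succ0$ for some $\ell$. The monotone limits $\Gamma^-\preceq\Gamma^+$ are fixed points. Let $a\in(0,1]$ be maximal with $a\Gamma^+\preceq\Gamma^-$. As $\mathcal F^\ell$ is increasing and concave,
$$\Gamma^-\succeq\mathcal F^\ell(a\Gamma^+)\succeq a\Gamma^++(1-a)\Gamma_\ell^-.$$
This contradicts maximality unless $a=1$. ∎

### A.5 Proof of Theorem 4: the construction and part (b)

Fix $k\ge(2048s)^2$ so large that $s':=s(k-1)/k\ge(1+s)/2$. Put
$$c=\frac{4s}k,\qquad h=\Big\lfloor\frac{\log p}{10\log k}\Big\rfloor,\qquad N=\lceil\sqrt p\,\rceil,\qquad\delta=\frac1{200\log k}.$$
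A large constant $\varrho$, and then a small constant $c_0$, will be chosen in terms of $\varepsilon$.

By Erdős and Sachs (1963), there is a $k$-regular graph of girth greater than $2h$ with at most $k^{2h+1}$ vertices. Take its bipartite double cover. By König's theorem, the edges split into $k$ perfect matchings, called colours. Let $G$ consist of $N$ disjoint copies of this graph. It has $d=O(p^{0.7})$ vertices.

Draw the following objects independently.

- Each edge receives a uniform sign. The symmetric $d\times d$ matrix $A_i$ has the corresponding entries $\pm\frac12$ on the edges of colour $i$, and zeros elsewhere. Thus $A_i^2=I/4$ and $\operatorname{tr}A_i=0$.
- The vector $\nu\in\mathbb R^d$ has one nonzero entry in each copy, equal to $\pm\varrho/\sqrt N$. Its positions and signs are independent and uniform.
- The matrix $U\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1/p)$ entries, conditioned on $\|U^{\mathsf T}U-I\|\le p^{-1/10}$. The discarded event has probability at most $e^{-p^{3/4}}$ for large $p$.
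- The vectors $\mu_1,\dots,\mu_k$ are uniform on the unit sphere.

Source $i$ has $n=\lfloor cp\rfloor$ samples, class means $\pm\mu_i$ and covariance $I+UA_iU^{\mathsf T}$. The target, indexed by $0$, has $n_0=\lfloor c_0p\rfloor$ samples, covariance $I$ and class means $\pm\mu$, where $\mu=U\nu$. Assumptions 1–2 hold, and $\|\sum_ic_iR_i^2\|\to kc/4=s$.

*Reduce* a word by repeatedly deleting two equal adjacent letters. The number of words of length $L$ with a given reduction of length $L'$ is at most
$$2^Lk^{(L-L')/2}.\tag{12}$$
Indeed, it suffices to specify which letters shorten the current reduced word, and the values of the $(L-L')/2$ letters that they cancel.

Put $a_w=\nu^{\mathsf T}A_w\nu$. For fixed $w$ and large $p$, it equals $2^{-|w|}\varrho^2$ if $w$ reduces to the empty word, and $0$ otherwise. The $\mu_i$ are asymptotically orthogonal to the range of $U$. Using $\Omega_i(\Gamma)\preceq\Gamma$ and (12), we find that, in probability,
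$$\mu^{\mathsf T}\Omega_0(\Gamma_\ell^-)\mu\le c_0\sum_{|w|<\ell}c^{|w|}a_w^2+o(1)\le c_0\varrho^4\sum_{L\ge0}\Big(\frac{2s}{\sqrt k}\Big)^L+o(1).$$
The series is at most $2$. For small $c_0$, part (b) follows from Theorem 1.

### A.6 Proof of Theorem 4(a)

Fix constants $\alpha>0$ and $\ell$, to be chosen. For a *guess* $\Xi\in\mathbb R^{p\times d}$, let $\mathcal K(\Xi)$ be the span of the columns of the $P_w\Xi$, over $w\in\{1,\dots,k-1\}^\ell$. Its dimension is at most $k^\ell d=o(p)$. Task $k$ is kept for validation. If $\Pi_\Xi$ is the projector onto $\mathcal K(\Xi)$, put
$$f(\Xi)=\|\Pi_\Xi R_k\Pi_\Xi\|_{(d)},\qquad\hat f(\Xi)=\|\Pi_\Xi(S_k-I)\Pi_\Xi\|_{(d)},$$
where $\|\cdot\|_{(d)}$ is the sum of the $d$ largest singular values.

The classifier draws $\lceil e^{\alpha^2pd}\rceil$ guesses with independent $\mathcal N(0,1/p)$ entries. It keeps the projector $\hat\Pi$ of the guess that maximizes $\hat f$. It outputs the sign of $\mathbf x^{\mathsf T}\hat\Pi\bar x$, where $\bar x$ is the average of the target samples multiplied by their labels.

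**A weak hint is amplified.** First suppose that $\Xi=\alpha U+Z$, where $Z$ has independent $\mathcal N(0,1/p)$ entries. The columns of
$$\hat U_\ell=\alpha^{-1}(c/s')^\ell\sum_{w\in\{1,\dots,k-1\}^\ell}P_w\,\Xi\,A_w^{\mathsf T}$$
lie in $\mathcal K(\Xi)$. Apply Lemma 1 to each column. Its errors are uniform, and all the matrices have bounded norm with high probability, so we may average over the columns.

Since $\sum_wA_wA_w^{\mathsf T}=(s'/c)^\ell I$, (4) gives $\|\Pi\hat U_\ell-U\|_F^2=o(d)$. Relation (5) and $\operatorname{tr}A_i=0$ give $d^{-1}\|(I-\Pi)\hat U_\ell\|_F^2\simeq z_\ell$, where
$$z_0=\alpha^{-2},\qquad z_{\ell+1}=\Big(\frac c{s'}\Big)^2\,\frac{k-1}{4c}\,(1+z_\ell)=\frac{1+z_\ell}{s'}.$$
Put $b=2+2/(s-1)$, which does not depend on $\alpha$. For large $\ell=\ell(\alpha)$, we have $\|\hat U_\ell\|_F^2\le bd$ with high probability.

Let $J$ project onto the right singular vectors of $\hat U_\ell$ with squared singular value at most $4b$. Its corank is at most $d/4$, so $\|JA_kJ\|_F^2\ge d/8$. The matrix $\hat U_\ell JA_kJ\hat U_\ell^{\mathsf T}/(2b)$ has norm at most $1$ and rank at most $d$, and is supported on $\mathcal K(\Xi)$. Its inner product with $R_k$ is at least $d/(16b)-o(d)$. Hence, with high probability, $\Xi$ is *good*, meaning that $f(\Xi)\ge d/(20b)$.

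**Some random guess is good.** Under the law of $\alpha U+Z$, the log-likelihood ratio against $Z$ is at most $\frac23\alpha^2pd$ with high probability. So, for parameters and training data outside an event of vanishing probability, a pure-noise guess is good with probability at least $\frac12e^{-2\alpha^2pd/3}$. The list therefore contains a good guess with high probability.

**Validation succeeds.** The guesses and their subspaces are independent of $S_k$. The difference $|\hat f-f|$ is at most the maximum of $\operatorname{tr}E_1^{\mathsf T}(S_k-\Sigma_k)E_2$ over $p\times d$ contractions $E_1,E_2$ with columns in $\mathcal K(\Xi)$. Up to a factor $2$, we may restrict to $\frac14$-nets, of size $e^{O(k^\ell d^2)}=e^{o(pd)}$.

For fixed $E_1,E_2$, the trace is an average of $n-O(1)$ independent centred Gaussian quadratic forms. Their matrix has norm at most $2$ and squared Frobenius norm at most $4d$. By Bernstein's inequality, the average exceeds $d/(200b)$ with probability at most $2e^{-\beta pd}$, where $\beta>0$ depends only on $c$ and $b$.

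Choose $\alpha^2=\beta/2$. With high probability, $|\hat f-f|\le d/(100b)$ on the whole list. The selected guess then has $f\ge0.03\,d/b$. Since $f\le\frac12\|\hat\Pi U\|_F^2$, we get $\operatorname{tr}U^{\mathsf T}\hat\Pi U\ge0.06\,d/b$.

**The error.** The bounded matrix $U^{\mathsf T}\hat\Pi U$ is independent of $\nu$. Conditionally on it, $\|\hat\Pi\mu\|^2$ has mean $\varrho^2d^{-1}\operatorname{tr}U^{\mathsf T}\hat\Pi U$ and variance $O(1/N)$. Moreover, $\hat\Pi\bar x\simeq\hat\Pi\mu$, because $\hat\Pi$ has rank $o(p)$ and is independent of the target noise. The error is thus at most $\mathcal Q(\varrho/\sqrt{20b})+o(1)$. Choose $\varrho$ so that the first term is at most $\varepsilon$. ∎

### A.7 Proof of Theorem 4(c)

Put $D=\lfloor p^\delta\rfloor$. Condition on $\nu$ and on the training labels; all bounds will be uniform in them. Let $Y$ collect the training vectors, each multiplied by its label. For a random tensor $\varphi$, let $\mathcal C(\varphi)$ be the squared $L^2$ norm of its entrywise projection onto the polynomials of degree at most $D$ in $Y$. We shall prove that, for every fixed $r\ge1$,
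$$\mathcal C(\mu^{\otimes r})\le C_r\,c_0\varrho^4+o(1),\tag{13}$$
provided $4c_0\varrho^4\le1$ and $2c_0\varrho^2\le1$. The constant $C_r$ depends only on $r$.

**Step 1: reduction to (13).** Let $z\sim\mathcal N(0,I)$ be independent of everything else. Expand $g(Y,z)$ in the Hermite polynomials of $z$. The coefficients have degree at most $D$ in $Y$, so Cauchy–Schwarz gives
$$(\mathbb E[yg])^2=\Big(\mathbb E\big[g(Y,z)\,e^{-\|\mu\|^2/2}\sinh(\mu^{\mathsf T}z)\big]\Big)^2\le\mathbb E\,g(Y,z)^2\sum_{r\text{ odd}}\frac{\mathcal C(\mu^{\otimes r})}{r!}.$$
The density of $\mathbf x$ relative to $z$ is $e^{-\|\mu\|^2/2}\cosh(\mu^{\mathsf T}z)\ge e^{-\varrho^2}$. Hence $\mathbb Eg(Y,z)^2\le e^{\varrho^2}\mathbb Eg(Y,\mathbf x)^2$. Also, $\mathcal C(\mu^{\otimes r})\le(2\varrho^2)^r$. By dominated convergence, (13) implies (c) for small $c_0$.

**Step 2: a generating function.** All covariances dominate $I/4$. So $Y$ is a signal plus independent white Gaussian noise of variance $1/4$, and $\mu$ is independent of that noise. In this setting, Theorem 2.2 of Schramm and Wein (2022) states that
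$$\mathcal C(\varphi)\le\|F\|_D^2:=\sum_{|\alpha|\le D}4^{|\alpha|}\alpha!\,\|F_\alpha\|_F^2,\qquad F(T)=\sum_\alpha F_\alpha T^\alpha=\frac{\mathbb E[\varphi\, e^{\langle T,Y\rangle}]}{\mathbb E[e^{\langle T,Y\rangle}]}.$$
Here $\alpha$ is a multi-index and the ratio is a formal power series.

Take $\varphi=\mu^{\otimes r}$. Write $T=(T_0,\dots,T_k)$, $\zeta=T_0\mathbf 1/\sqrt{n_0}$ and $H_i=T_iT_i^{\mathsf T}/p$. The norm $\|\cdot\|_D$ is invariant under orthogonal changes of variables, so we may treat the entries of $\zeta$ as variables. The factors coming from the identity covariance and from the source means cancel in $F$.

We may drop the conditioning on $U$ in computing $F$. Indeed, the relevant coefficients of the numerator and denominator are expectations of polynomials in $U$ with $L^2$ norm $p^{O(D)}$. The conditioning changes them, and hence $\|F\|_D$, by at most $p^{O(D)}e^{-p^{3/4}/2}=o(1)$.

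Gaussian integration over $U$ involves the determinant and the inverse of $I-\sum_iA_i\otimes H_i$. Expanding both gives
$$F=\frac{\mathbb E[\Phi e^\Lambda]}{\mathbb E[e^\Lambda]}=\sum_{j\ge0}\frac1{j!}\operatorname{cum}(\Phi,\underbrace{\Lambda,\dots,\Lambda}_j),\tag{14}$$
$$\Lambda=\sum_{w\ne\emptyset}\frac{\operatorname{tr}A_w\operatorname{tr}H_w}{2|w|}+\frac{n_0}{2p}\sum_wa_w\,\zeta^{\mathsf T}H_w\zeta.$$
The expectations and joint cumulants are now over the edge signs. The tensor $\Phi$ is the $r$-th moment of a formal Gaussian vector whose mean and covariance are
$$\frac{\sqrt{n_0}}p\sum_wa_wH_w\zeta\qquad\text{and}\qquad\frac1p\sum_wa_wH_w.$$

Expand (14) fully. A *term* consists of:

- a partition of the $r$ output slots into $r_1$ singletons and $r_2$ pairs, with one *root word* for each block;
- an ordered list of $j$ *extra words*, of which $j'$ come from the second sum in $\Lambda$.

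Let $L$ be the total length of all its words, so that $2L\le D$. Let $\omega$ be the joint cumulant of the product of the root coefficients $a_w$ and of the $j$ extra coefficients, each equal to $\operatorname{tr}A_w$ or $a_w$.

**Step 3: near orthogonality.** We claim that, for large $p$,
$$\|F\|_D^2\le2\sum_{\text{terms}}D^{2j}\,\omega^2\,(16c)^L(4c_0)^{r_1}p^{-r_2}(4c_0^2p)^{j'}.\tag{15}$$
Distinct multidegrees in $(\zeta,T_1,\dots,T_k)$ are orthogonal, so fix one. Label the copies of each variable, and let $\mathfrak S$ be the group of relabellings. Each term contracts these copies with a product of Kronecker deltas. That product is indexed by a perfect matching of the index slots, including the output slots. For a polynomial with coefficient tensor $\mathcal T$,
$$\sum_\alpha\alpha!\,\|F_\alpha\|_F^2=|\mathfrak S|^{-1}\Big\|\sum_{\sigma\in\mathfrak S}\sigma\mathcal T\Big\|_F^2.$$

On $2e$ slots of dimension $q$, the Gram matrix of the normalized matching tensors has nonnegative entries and row sums $\prod_{a<e}(1+2a/q)$. Here $q\in\{p,n\}$ and $D^2=o(p)$. The product of these row sums over all types of slot is thus at most $2$. Up to this factor, distinct matchings may be treated as orthogonal.

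An orbit of matchings then contributes its squared coefficient, times the squared norm of one of its tensors, times the size of its stabilizer. The root words are fixed by the output slots. The extra words can only be permuted, rotated or reversed. So the stabilizer, and the number of terms in one orbit, are each at most $j!D^j$. After Cauchy–Schwarz within each orbit, the factor $1/j!$ in (14) leaves $D^{2j}$.

Finally, each matched pair of slots contributes its dimension to the squared norm. Include the prefactors and the weight $4^{|\alpha|}$. The result is at most $16c$ per letter, $4c_0$ per singleton, $1/p$ per pair, and $4c_0^2p$ per word $\zeta^{\mathsf T}H_w\zeta$. This proves (15).

**Step 4: cumulants count walks.** A word and a starting vertex determine a walk in $G$. The coefficient $\operatorname{tr}A_w$ is $2^{-|w|}$ times the sum of the sign products of the closed walks with word $w$. The coefficient $a_w$ is $2^{-|w|}\varrho^2/N$ times the same sum restricted to starts in the support of $\nu$. We expand $\omega$ accordingly.

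Call a system of closed root and extra walks *admissible* if:

- every edge is traversed an even number of times in total;
- the extra walks can be ordered so that each shares, with a root walk or an earlier extra walk, an edge that both traverse an odd number of times.

The cumulant of a system vanishes unless it is admissible. If the first condition fails, every product of moments contains a zero. If the second fails, the variables split into two independent families. In all cases the moment–cumulant formula bounds it by the number of ordered partitions of $j+1$ objects, which is at most $D^{2j}$.

Fix the words and the root starts, and let $\mathsf n$ be the number of admissible choices of extra starts. Then $\mathsf n\le D^{3j}$. Indeed, it suffices to specify an order and, for each extra walk, a time and a previously visited vertex. Using $\mathsf n^2\le D^{3j}\mathsf n$, we obtain
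$$\omega^2\le4^{-L}\varrho^{4(r_1+r_2)}(\varrho^4/N^2)^{j'}D^{7j}\,\operatorname{avg}\mathsf n,\tag{16}$$
where the average is over the root starts.

**Lemma 3.** *Fix the root starts, the number $j$, and the lengths of all the walks, with total $L$. An admissible system has $j\le L/(2h)$. The number of admissible systems, over all words and extra starts, is at most $4^Lk^{L/2}D^{6L/h}$.*

*Proof.* Reduce every word. This preserves endpoints and edge parities, hence admissibility, and produces non-backtracking walks. There are at most $2^L$ choices for the reduced lengths. Let $L'$ be their sum.

A nonempty reduced closed walk has length greater than $2h$. So there are at most $L'/(2h)$ such walks, and they include all the extra walks.

We now encode the reduced system. Specify an admissible order and, for each extra walk, a time and a vertex at which it meets an earlier walk. This costs at most $D^{3j}$. Explore the root walks from their starts, and then each extra walk in both directions from its meeting point. Cut these explorations into pieces of length at most $h$. There are at most $2L'/h$ pieces.

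For each piece, record the last time at which it is at a vertex known before this piece, together with that vertex. The first vertex of the piece counts as known. This costs at most $D^2$. It determines the piece up to the recorded time, because the girth exceeds $2h$.

Each later step of the piece reaches a new vertex, and so uses a new edge. Record its colour. Every edge that is used is used at least twice, so there are at most $L'/2$ such steps in the whole system.

There are therefore at most $D^{6L'/h}k^{L'/2}$ reduced systems with the given lengths. By (12), each comes from at most $2^Lk^{(L-L')/2}$ original systems. ∎

**Step 5: summation.** Insert (16) and Lemma 3 into (15). Since $N^2\ge p$, the factor $(4c_0^2\varrho^4p/N^2)^{j'}$ is at most $1$. By the choice of $\delta$, the powers of $D$ contribute at most $D^{9j+6L/h}\le D^{11L/h}\le2^L$.

For a given $L$, there are at most $2^r8^L$ choices of $j$, of the lengths and of the types of the extra words. As $16c/4=16s/k$, we conclude that
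$$\|F\|_D^2\le2^{r+1}\sum_{\text{partitions}}(4c_0\varrho^4)^{r_1}\Big(\frac{\varrho^4}p\Big)^{r_2}\ \sum_{L\ge0}\Big(\frac{1024\,s}{\sqrt k}\Big)^L.$$
The last series is at most $2$, and $r_1+r_2\ge1$. This proves (13), and completes the proof of Theorem 4. ∎

## References

J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

Y. Deshpande and A. Montanari. Information-theoretically optimal sparse PCA. *ISIT*, 2014.

H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

Y. Du. Fixed points of increasing operators in ordered Banach spaces and applications. *Applicable Analysis*, 1990.

M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

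H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.

M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *CAMSAP*, 2019.

J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

M.-T. Nguyen and R. Couillet. Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. *AISTATS*, 2023.

D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 2007.

R. Pemantle. The contact process on trees. *Ann. Probab.*, 1992.

G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory*, 2020.

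T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

M. Tiomoko, R. Couillet and H. Tiomoko Ali. Large dimensional analysis and improvement of multi task learning. arXiv:2009.01591, 2020.

M. Tiomoko, R. Couillet and F. Pascal. PCA-based multi task learning: a random matrix approach. arXiv:2111.00924, 2021.

X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.

H. Zhang, A. Auddy and H. Li. Transfer learning via regularized linear discriminant analysis. arXiv:2501.02411, 2025.

Y. Zhang, Y. Fan, W. Luo and J. Hu. Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936, 2026.
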